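# Which robust linear constraints are chance constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear constraint with uncertain data can be enforced for every perturbation in a convex set $K$, or with probability $1-\epsilon$ under some distribution. When $K$ is an ellipsoid, a radial distribution makes the two requirements identical. We ask for which other sets such a distribution exists. We prove that one exists for every convex body of dimension at most three, at every risk level $\epsilon\in(0,1/2)$, and that this fails in every dimension from four on. In particular, no distribution and no risk level reproduce the spectral-norm ball of real matrices with at least two rows and two columns. In any dimension, a distribution exists for polytopes and for smooth bodies of positive curvature. We close with consequences for portfolio selection and control.

## 1 Introduction

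Consider a linear program in the variable $x\in\mathbb R^n$ with an uncertain constraint
$$d^T\tilde x\le0,\qquad \tilde x=\begin{bmatrix}x\\1\end{bmatrix},\qquad d=\hat d+Q\omega,$$
where $\omega\in\mathbb R^v$ is a perturbation. The robust approach chooses a convex set $K$ and requires
$$d^T\tilde x\le0\quad\text{for all }\omega\in K.\tag{1.1}$$
The probabilistic approach chooses a distribution and a risk level, and requires
$$\mathrm{Prob}\{d^T\tilde x\le0\}\ge1-\epsilon.\tag{1.2}$$
Calafiore and El Ghaoui [4, Remark 2.4] observed that the two approaches are interchangeable for ellipsoids and radial distributions. We study the question that this leaves open: *given $K$, is there a distribution for which (1.2) is exactly (1.1)?*

Earlier work mostly starts from the distribution. If it is symmetric and log-concave, then (1.2) has the form (1.1), with $K$ a floating body [10, 11]; see [3] for heavier tails and [13] for a survey. Work in robust optimization matches (1.1) with a coherent risk measure [1], or asks only that (1.1) imply (1.2) [2].

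The closest results on our question come from the theory of stable laws [9, Chapter 6]. Every zonoid, and so every box and every symmetric planar body, is obtained from a 1-stable law. That construction makes *all* quantiles proportional to the support function of $K$. This is impossible already for the three-dimensional $\ell_p$ balls with $1\le p<2$ [12, 15]. Equivalence of (1.1) and (1.2) prescribes only one quantile, and we know of no earlier example of a set for which it cannot be achieved.

We show that the answer changes between dimensions three and four. For $v\le3$, every convex body is obtained, at every level below $1/2$, with no symmetry or smoothness assumption (Section 2). For $v=4$, the spectral-norm ball of $2\times2$ matrices is not obtained at any level, which yields counterexamples in all higher dimensions (Section 3). Polytopes and smooth positively curved bodies are obtained in every dimension (Section 4). Section 5 gives two applications.

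### 1.1 Setup and Notation

A convex body $K\subset\mathbb R^v$ is a compact convex set with non-empty interior. Its support function is $h(y)=\max_{\omega\in K}y^T\omega$.

**Definition 1.1.** A random vector $\omega$ *realizes* $K$ at level $\epsilon\in(0,1)$ if, for all $y\in\mathbb R^v$ and $t\in\mathbb R$,
$$\mathrm{Prob}\{y^T\omega>t\}\le\epsilon\iff t\ge h(y).\tag{1.3}$$

This says precisely that (1.1) and (1.2) are equivalent for all $\hat d,Q,x$. If $0$ is interior to $K$, then by scaling it is enough that the robust and probabilistic versions of the single constraint $\omega^Tx\le1$ have the same feasible set.

Condition (1.3) implies
$$\mathrm{Prob}\{y^T\omega>h(y)\}\le\epsilon\le\mathrm{Prob}\{y^T\omega\ge h(y)\}.\tag{1.4}$$
When hyperplanes have probability zero, (1.4) says that $K$ is a floating body in the sense of Dupin [13]. Three further facts follow directly from (1.3).

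* **(F1)** If $\omega$ realizes $K$, then $B\omega+b$ realizes $BK+b$ for every matrix $B$ and vector $b$.
* **(F2)** A body realizable at level $\epsilon$ is realizable at every smaller level: mix the distribution with the uniform distribution on $K$.
* **(F3)** Necessarily $\epsilon<1/2$: apply (1.3) to $y$ and $-y$.

The letters $C,c$ denote positive constants that may change from line to line. They may depend on the fixed body or function under study, but not on the scale parameters.

## 2 Uncertainty Sets of Dimension at Most Three

**Theorem 2.1.** *Let $v\le3$ and $\epsilon\in(0,1/2)$. Every convex body in $\mathbb R^v$ is realized at level $\epsilon$ by a distribution that gives probability zero to each hyperplane.*

The construction rests on Archimedes' theorem. If $\xi$ is uniform on the unit sphere $S\subset\mathbb R^3$, then $y^T\xi$ is uniform on an interval. Hence, for $A\succeq I$,
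$$\mathrm{Prob}\{y^TA^{1/2}\xi>t\}=\frac12-\frac{t}{2\sqrt{y^TAy}},\qquad y\in S,\ |t|\le1.\tag{2.1}$$
For symmetric $K$, it therefore suffices to write $1/h$ as a mixture of the functions $(y^TAy)^{-1/2}$, $A\succeq I$. Theorems of Gardner [6] and of Goodey and Weil [8] show that $1/h$ is a limit of such mixtures. We need an exact mixture of finite total mass, and most of this section is devoted to finding one.

### 2.1 Tools on the sphere

Let $\sigma$ be the uniform probability on $S$. It defines the norms $\|\cdot\|_p$ and identifies functions with measures. We write $\Delta$ for the spherical Laplacian, and $\nabla^j$ for the derivatives of order $j$ along the three coordinate rotations.

The Funk transform $\mathcal Rf(y)$ is the mean of $f$ over the great circle $y^\perp\cap S$. It is positive and self-adjoint, and it is a contraction on $L^1$ and on measures. Its eigenvalue on harmonics of degree $l$ is zero for odd $l$, and has modulus of exact order $(1+l)^{-1/2}$ for even $l$. Thus $\mathcal R$ has a continuous inverse on even Schwartz distributions.

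Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $V_\lambda$ multiply harmonics of degree $l$ by $\chi(l/\lambda)$, and put $W_\lambda=V_{2\lambda}-V_\lambda$. These operators commute with $\Delta$ and $\mathcal R$. We use the following standard facts [5], for $\lambda\ge1$ and $p\in\{1,\infty\}$. Jackson's inequality states that
$$\|f-V_\lambda f\|_p\le C_j\lambda^{-j}\|\nabla^jf\|_p,\qquad j\ge0.\tag{2.2}$$
For $j=p=1$ it extends to functions of bounded variation. For polynomials $q$ of degree at most $\lambda$, the inequalities of Bernstein and Nikolskii state that
$$\|\nabla q\|_p\le C\lambda\|q\|_p,\qquad\|q\|_\infty\le C\lambda^2\|q\|_1.\tag{2.3}$$

Call $\rho:S\to\mathbb R$ *semiconcave* if it equals a constant minus a support function $k$. Equivalently, $\rho$ is continuous and its second derivatives along great circles are uniformly bounded above. Since $\Delta k+2k\ge0$, there is then a constant $M$ for which $\kappa=M-\Delta\rho$ is a positive measure.

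If $\rho$ is also even, with mean $\bar\rho$, the logarithmic inversion formula (cf. [14]) reads
$$\mathcal R^{-1}\rho(\eta)=\bar\rho-M+\int\log\frac1{|\eta^T\theta|}\,d\kappa(\theta).\tag{2.4}$$
Indeed, the kernel has $\sigma$-mean $1$, and its mean over $\eta\perp y$ is
$$\log2-\tfrac12\log(1-y^T\theta)-\tfrac12\log(1+y^T\theta),$$
while $-\log(1-y^T\theta)$ is a Green function of $-\Delta$ with respect to $\sigma$. Formula (2.4) shows in particular that $\mathcal R^{-1}\rho$ is bounded below.

### 2.2 A smoothing property of convex functions

The Laplacian of a support function is only a measure. Its Funk transform is slightly more regular.

**Lemma 2.1.** *For every support function $k$ on $\mathbb R^3$ and every $\lambda\ge1$,*
$$\|W_\lambda\mathcal R\Delta k\|_1\le C\lambda^{-1/7}.$$

**Proof.** We may assume that $k$ is 1-Lipschitz. By a fixed partition of unity, it suffices to treat $\zeta k$, with $\zeta$ smooth and supported in the open hemisphere $y_3>0$. There $k(y)=y_3u(z)$, where $z=(y_1,y_2)/y_3$ and $u(z)=k(z,1)$ is convex and 1-Lipschitz. Our bounds use nothing else about $u$, so by mollification we may take $u$ smooth.

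*Step 1: local Hessians.* Put $\ell=\lambda^{-5/6}$. Take a partition of unity $\{\phi_i\}$ subordinate to the discs $D(z_i,\ell)$, $z_i\in\ell\mathbb Z^2$, with derivatives of order $j$ bounded by $C_j\ell^{-j}$. Keep only the discs that meet the support of $\zeta$. Let $H_i\succeq0$ be the integral of the Hessian of $u$ over $D(z_i,2\ell)$. Then
$$\sum_i\operatorname{trace}H_i\le C,\qquad\sum_i\det H_i\le C\ell^2.\tag{2.5}$$
The first bound follows from the divergence theorem and bounded overlap.

For the second, convolve $u$ with a compactly supported probability density that is at least $c\ell^{-2}$ on $D(0,3\ell)$. The result has Hessian $\succeq c\ell^{-2}H_i$ on $D(z_i,\ell)$. It is convex and 1-Lipschitz, so the integral of its Hessian determinant, which is the area of its gradient image, is at most $\pi$. This gives the second bound.

*Step 2: approximation by creases.* Let $(p,q)$ be orthonormal coordinates centred at $z_i$ along the eigenvectors of $H_i$, with $p$ corresponding to the smaller eigenvalue. Let $S_i$ be the square $|p|,|q|\le\ell$. Since $u_{pq}^2\le u_{pp}u_{qq}$,
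$$\int_{S_i}(|u_{pp}|+|u_{pq}|)\le2\sqrt{\det H_i}.$$
Let $c_i$ be the mean of $u_p$ on $S_i$. The planar Sobolev–Poincaré inequality gives $\|u_p-c_i\|_{L^2(S_i)}\le C\sqrt{\det H_i}$. Let $g_i(q)$ be the mean of $u(p,q)$ over $|p|\le\ell$. The Poincaré inequality in the variable $p$ then gives
$$\|u-c_ip-g_i(q)\|_{L^2(S_i)}\le C\ell\sqrt{\det H_i}.$$

The function $g_i$ is convex, and $\int_{-\ell}^{\ell}g_i''\le\operatorname{trace}H_i/(2\ell)$. On $[-\ell,\ell]$ it differs from $\frac12\int_{-\ell}^{\ell}|q-t|g_i''(t)\,dt$ by an affine function with bounded coefficients. Multiplying by $\zeta\phi_iy_3$, summing, and using (2.5), we obtain
$$\zeta k=k_1+k_2+k_3,\qquad\|k_1\|_2\le C\ell^2,\qquad\|\nabla^jk_2\|_\infty\le C_j\ell^{-j}.$$
Here $k_3$ is a mixture, of total weight at most $C/\ell$, of *creases* $\varphi(y)|a^Ty|$. In each crease, $a\in S$, $\|\nabla^j\varphi\|_\infty\le C_j\ell^{-j}$, and $\varphi$ is supported in a cap of radius $C\ell$ on which $|a^Ty|\le C\ell$.

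*Step 3: estimates.* The eigenvalues of $\mathcal R\Delta$ give
$$\|W_\lambda\mathcal R\Delta k_1\|_1\le C\lambda^{3/2}\|k_1\|_2\le C\lambda^{-1/6}.$$
By (2.2) with $j=11$,
$$\|W_\lambda\mathcal R\Delta k_2\|_1\le C\lambda^{-11}\ell^{-13}=C\lambda^{-1/6}.$$

The Laplacian of a crease is the sum of two terms. The first is the function
$$2\operatorname{sign}(a^Ty)\,a^T\operatorname{grad}\varphi+|a^Ty|(\Delta\varphi-2\varphi).$$
Its total variation is at most $C$, so it contributes at most $C/\lambda$ by (2.2).

The second is a constant multiple of $\varphi$ times arc length on $a^\perp\cap S$. The Funk transform of a point mass on this circle is uniform on a great circle through $\pm a$. So, in longitude $\alpha$ and colatitude $\beta$ about $a$, the transform of the second term is a function $\psi(\alpha)/\sin\beta$ with $\int(|\psi|+|\psi'|)\le C$. Its restriction to the two polar caps of radius $1/\lambda$ has $L^1$ norm at most $C/\lambda$. The rest has total variation at most $C\log(2\lambda)$.

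Each crease therefore contributes at most $C\lambda^{-1}\log(2\lambda)$, and $k_3$ contributes at most $C\lambda^{-1/6}\log(2\lambda)$. ∎

### 2.3 Exact mixtures of ellipsoids

For $0<\delta\le1$, let $\mathcal G_\delta$ be the integral operator with kernel
$$G_\delta(\eta,\theta)=\frac1{\sqrt{1+\delta^2}-\eta^T\theta}.$$
It commutes with rotations, and $\mathcal G_\delta1=N(\delta)$, where $N(\delta)=\operatorname{arcsinh}(1/\delta)$. Direct computation gives
$$|\nabla^j_\eta G_\delta|\le C(\delta+|\eta-\theta|)^{-2-j},\qquad j=0,1,2,\tag{2.6}$$
$$\mathcal R[G_\delta(\cdot,\theta)](y)=\big(\delta^2+(y^T\theta)^2\big)^{-1/2}.\tag{2.7}$$
Let $\mathcal C$ be the cone of functions $\int G_\delta(\cdot,\theta)\,dm(\delta,\theta)$, where $m$ is a positive measure on $(0,1]\times S$ with $\int\delta^{-1}dm<\infty$.

**Lemma 2.2.** *Let $g$ be continuous and strictly positive on $S$. If $\|W_\lambda g\|_\infty\le C\lambda^{-1-c}$ for some $c>0$ and all $\lambda\ge1$, then $g\in\mathcal C$.*

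**Proof.** For $\lambda\ge2$, let $\mathcal P_\lambda$ be the span of the harmonics with degrees in $[\lambda,4\lambda]$. Each $\mathcal G_\delta$ preserves this space, and $V_{\lambda/2}$ annihilates it. Hence, for $q\in\mathcal P_\lambda$, (2.2) and (2.6) give
$$\|\mathcal G_{1/\lambda}q\|_\infty\le C\lambda^{-1}\|\nabla\mathcal G_{1/\lambda}q\|_\infty\le C\|q\|_\infty.$$

For $0<\tau<1$, the kernel $G_{\tau/\lambda}-G_{1/\lambda}$ is positive and has integral $N_*\ge\log(1/\tau)-1$. At distance $r=|\eta-\theta|$ it is at most $Cr^{-2}(1+\lambda^2r^2)^{-1}$, so its integral against $r$ is at most $C/\lambda$. With (2.3), this yields
$$\|\mathcal G_{\tau/\lambda}q-N_*q\|_\infty\le C_0\|q\|_\infty,$$
where $C_0$ does not depend on $\tau$ or $\lambda$. Fix $\tau$ with $\log(1/\tau)\ge C_0+2$. Then $\mathcal G_{\tau/\lambda}$ has an inverse of norm at most $1$ on $\mathcal P_\lambda$.

Put $\delta_j=\tau2^{-j}$ and $e_j=\|W_{2^j}g\|_\infty$. The function $m_j=\mathcal G_{\delta_j}^{-1}W_{2^j}g+e_j$ satisfies $0\le m_j\le2e_j$, and
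$$g=g_J+\sum_{j\ge J}\mathcal G_{\delta_j}m_j,\qquad g_J=V_{2^J}g-\sum_{j\ge J}e_jN(\delta_j).$$
The first series belongs to $\mathcal C$, since $\sum_je_j/\delta_j<\infty$.

For large $J$, the polynomial $g_J$ is strictly positive. By (2.6), $\|\mathcal G_\delta q-N(\delta)q\|_\infty\le C\|\nabla q\|_\infty$. So $\mathcal G_\delta/N(\delta)$ tends to the identity on polynomials of a fixed degree as $\delta\to0$. Hence $\mathcal G_\delta^{-1}g_J>0$ for small $\delta$, and $g_J\in\mathcal C$. ∎

**Proposition 2.1.** *Let $\rho$ be even and semiconcave, with $\mathcal R^{-1}\rho\ge c_0>0$. Then there is a finite positive measure $\Pi$ on the matrices $A\succeq I$ such that*
$$\rho(y)=\int(y^TAy)^{-1/2}\,d\Pi(A),\qquad y\in S.$$

**Proof.** Let $f$ be the right side of (2.4), with values in $(-\infty,\infty]$. We show that $f\in\mathcal C$.

*Step 1: an integral over scales.* We have $f\ge c_0$ almost everywhere. The mean of $\log(1/|\eta'^T\theta|)$ over $\eta'$ in a small cap centred at $\eta$ is at most $\log(1/|\eta^T\theta|)+C$. By dominated convergence, the means of $f$ over shrinking caps tend to $f(\eta)$ wherever this is finite. Hence $f\ge c_0$ everywhere.

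As $\tau\downarrow0$, the smooth functions
$$f_\tau(\eta)=\bar\rho-M-\int\log\Big(\tau+\sqrt{\tau^2+(\eta^T\theta)^2}\Big)\,d\kappa(\theta)$$
increase to $f$. By compactness, we can fix $\tau\le1$ with $f_\tau>0$. Put $\nu=\mathcal R\kappa\ge0$. Integrating (2.7) in $\delta$ gives
$$f=f_\tau+\int_0^\tau\mathcal G_\delta\nu\,d\delta.\tag{2.8}$$
This representation is positive, but it does not place $f$ in $\mathcal C$, because $\int_0^\tau d\delta/\delta$ diverges. We remove the divergence by a splitting in the manner of Calderón and Zygmund.

*Step 2: regularity of $\nu$.* Put $s=1/7$. By Lemma 2.1, $\nu$ is an $L^1$ function. For $0<r\le1$, that lemma and (2.3) show that $q_r=V_{1/r}\nu$ satisfies
$$\|\nu-q_r\|_1\le Cr^s,\qquad\|\nabla q_r\|_1\le Cr^{s-1},\qquad\|q_r\|_\infty\le Cr^{-2}.$$
Thus $\nu(E)\le C(r^s+r^{-2}\sigma(E))$ for every Borel set $E$. Optimizing in $r$ gives
$$\nu(E)\le C\sigma(E)^{s/(2+s)}.\tag{2.9}$$
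Cover $S$ by caps $U_i$ of radius $r$ with bounded overlap, and let $\bar\nu_i$ be the mean of $\nu$ on $U_i$. The Poincaré inequality for $q_r$ gives
$$\sum_i\int_{U_i}|\nu-\bar\nu_i|\,d\sigma\le Cr^s.\tag{2.10}$$

*Step 3: splitting.* We claim that, for some $c\in(0,1)$ and each $\delta\le1$, we can write $\nu=\nu'_\delta+\nu''_\delta$ with both parts non-negative and
$$\|\nu''_\delta\|_1\le C\delta^c,\qquad\|\nabla^j\mathcal G_\delta\nu'_\delta\|_\infty\le C\delta^{c-j}\quad(j=1,2).\tag{2.11}$$

Put $a=s/4$ and $r=\delta^{1-a}$. Take a non-negative partition of unity $\{\phi_i\}$ subordinate to the $U_i$, with $\|\nabla^j\phi_i\|_\infty\le Cr^{-j}$. Call $i$ *good* if
$$\int_{U_i}|\nu-\bar\nu_i|\,d\sigma\le\delta^{2+a}\qquad\text{and}\qquad\bar\nu_i\le\delta^{-a/2},$$
and let $\nu'_\delta=\sum_{\rm good}\phi_i\nu$. By (2.10) and Markov's inequality, the other caps have total area at most
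$$Cr^{2+s}\delta^{-2-a}+C\delta^{a/2}\le C\delta^{a/2}.$$
The first bound in (2.11) now follows from (2.9).

For the second, write
$$\nu'_\delta=\sum_{\rm good}\phi_i\bar\nu_i+\sum_{\rm good}\phi_i(\nu-\bar\nu_i).$$
Since $\mathcal G_\delta$ commutes with $\nabla$, the first sum contributes at most $CN(\delta)\delta^{-a/2}r^{-j}\le C\delta^{a/4-j}$. The second sum has absolute mass at most $C\delta^{2+a}$ on every cap of radius $\delta$. By (2.6), it contributes at most $C\delta^{a-j}$.

This proves (2.11). The bounds persist if one splitting is used throughout each dyadic range of $\delta$, which makes the splitting measurable in $\delta$.

*Step 4: conclusion.* By (2.11), $\int_0^\tau\mathcal G_\delta\nu''_\delta\,d\delta$ belongs to $\mathcal C$. The rest of (2.8) is
$$g=f_\tau+\int_0^\tau\mathcal G_\delta\nu'_\delta\,d\delta>0.$$
The integrand has mean at most $CN(\delta)$ and gradient at most $C\delta^{c-1}$, so $g$ is continuous. By (2.2) and (2.11),
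$$\|W_\lambda g\|_\infty\le C\lambda^{-2}+C\int_0^1\min\{\lambda^{-1}\delta^{c-1},\lambda^{-2}\delta^{c-2}\}\,d\delta\le C\lambda^{-1-c}.$$
Lemma 2.2 gives $g\in\mathcal C$, hence $f\in\mathcal C$.

Let $m$ represent $f$. Applying $\mathcal R$ and (2.7), we obtain, for almost every $y$,
$$\rho(y)=\int\big(y^T(I+\delta^{-2}\theta\theta^T)y\big)^{-1/2}\,\delta^{-1}dm(\delta,\theta).$$
The measure $\delta^{-1}m$ is finite, so both sides are continuous and the identity holds everywhere. ∎

### 2.4 Construction of the distribution

We use the following formula [6, 7]. Let $\rho$ be the radial function of a smooth origin-symmetric convex body $L\subset\mathbb R^3$, and let $A_\eta(t)$ be the area of $L\cap\{y:\eta^Ty=t\}$. Then
$$\mathcal R^{-1}\rho(\eta)=\frac1{2\pi}\int_0^\infty\frac{A_\eta(0)-A_\eta(t)}{t^2}\,dt.$$
By Brunn's theorem, the integrand is non-negative. If $r_1\le\rho\le r_2$, the range $t\ge r_2$ alone gives
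$$\mathcal R^{-1}\rho\ge r_1^2/(2r_2).\tag{2.12}$$
By approximation, (2.12) holds for every origin-symmetric convex body.

**Proof of Theorem 2.1.** By (F1), we may assume that $v=3$, that $0$ is interior to $K$, and that $K$ lies in the unit ball. On $S$, put
$$w(y)=h(y)+h(-y),\qquad b(y)=\frac{h(y)-h(-y)}2,\qquad\rho_i^\pm(y)=\frac{1\pm\gamma y_ib(y)}{w(y)},$$
for $i=1,2,3$ and $0\le\gamma\le1$. The six functions $\rho_i^\pm$ are even.

They are also semiconcave. Indeed, $\rho_i^\pm$ is a smooth function of $(y,h(y),h(-y))$ that is non-increasing in the last two arguments on $(0,1]^2$. Replacing $h(y)$ and $h(-y)$ by their supporting linear functions at $y_0$ gives a smooth function that touches $\rho_i^\pm$ from above near $y_0$. Its second derivatives are bounded uniformly in $y_0$.

For $\gamma=0$, the function $\rho_i^\pm=1/w$ is the radial function of the unit ball of the norm $w$, so (2.12) applies. For $\gamma=1$, the function $\mathcal R^{-1}\rho_i^\pm$ is bounded below by (2.4). Since $\rho_i^\pm$ is affine in $\gamma$, we can fix $\gamma>0$ so small that Proposition 2.1 applies to all six functions. Let $\Pi_i^\pm$ be the resulting measures, and $Z$ the sum of their masses.

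Draw $(i,\pm,A)$ according to the measures $\Pi_i^\pm/Z$, draw $\xi$ uniformly on $S$ and independently, and set
$$\omega=RA^{1/2}\xi\pm\frac3\gamma e_i,\qquad R\ge2+\frac3\gamma,$$
where $e_i$ is the $i$-th coordinate vector. By (2.1), for $y\in S$ and $|t|\le2$,
$$\mathrm{Prob}\{y^T\omega>t\}=\frac12-\frac1{2RZ}\sum_{i,\pm}\Big(t\mp\frac{3y_i}\gamma\Big)\rho_i^\pm(y)=\frac12-\frac3{RZ}\,\frac{t-b(y)}{w(y)}.$$
This is strictly decreasing in $t$. At $t=h(y)=b(y)+w(y)/2$ it equals $\frac12-\frac3{2RZ}$, whatever $y$ is.

Thus $K$ is realized at levels arbitrarily close to $1/2$, and (F2) supplies all smaller levels. Neither the ellipsoidal shells nor the uniform distribution on $K$ give positive probability to a plane. ∎

## 3 Norm-Bounded Matrix Uncertainty

Theorem 2.1 does not extend to four dimensions. Consider
$$K_4=\{(\omega',\omega'')\in\mathbb R^2\times\mathbb R^2:\ \|\omega'\|+\|\omega''\|\le1\},$$
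whose support function is $h(y',y'')=\max\{\|y'\|,\|y''\|\}$. The matrix
$$\begin{bmatrix}\omega'_1+\omega''_1&\omega''_2-\omega'_2\\ \omega'_2+\omega''_2&\omega'_1-\omega''_1\end{bmatrix}$$
has largest singular value $\|\omega'\|+\|\omega''\|$. So $K_4$ is the spectral-norm ball of real $2\times2$ matrices, in other coordinates.

**Theorem 3.1.** *No random vector satisfies (1.4) for $K_4$, at any level $\epsilon>0$. In particular, $K_4$ is not realizable.*

**Proof.** Let $\alpha,\beta$ be independent uniform angles. For $p,q\ge0$ and $0<s\le1$, define
$$P(p,q)=\mathrm{Prob}\{p\cos\alpha+q\cos\beta>1\},$$
$$D_s(p,q)=\frac{2P(p,q)-P(e^{-s}p,q)-P(p,e^{-s}q)}s.$$

Suppose that $\omega$ satisfies (1.4). Average (1.4) over independent rotations of $y'$ and $y''$, where $h(y)=1$. For each fixed $\omega$, the equality $y^T\omega=1$ holds only for a null set of rotations. Therefore
$$E\,P(t_1\|\omega'\|,t_2\|\omega''\|)=\epsilon\qquad\text{whenever }t_1,t_2\ge0,\ \max\{t_1,t_2\}=1.\tag{3.1}$$
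In particular, $E\,D_s(\|\omega'\|,\|\omega''\|)=0$. We prove two facts:

1. $D_s(p,q)\ge-C$, with an absolute constant $C$.
2. $\liminf_{s\to0}D_s(p,q)>0$ whenever $p+q>1$.

Clearly $D_s(p,q)=0$ when $p+q\le1$. Fatou's lemma then forces $\|\omega'\|+\|\omega''\|\le1$ almost surely, and (3.1) gives $\epsilon=0$, a contradiction.

By symmetry, assume $p\ge q$. Write $sD_s=I_1+I_2$, where
$$I_1=2P(p,q)-P(p,e^sq)-P(p,e^{-s}q),$$
$$I_2=\mathrm{Prob}\{1<p\cos\alpha+e^sq\cos\beta\le e^s\}\ge0.$$
If $q=0$, then $I_1=0$. Otherwise, Fourier inversion gives
$$P(p,q)=\frac12-\frac1\pi\int_0^\infty J_0(pt)J_0(qt)\frac{\sin t}t\,dt.$$
The Bessel function satisfies $|J_0(z)|\le z^{-1/2}$ and $(z\,d/dz)^2J_0=-z^2J_0$. Hence
$$|2J_0(z)-J_0(e^sz)-J_0(e^{-s}z)|\le Cz^{-1/2}\min\{s^2z^2,1\}.$$
Since $p\ge q$, we also have $|J_0(pt)|\le(qt)^{-1/2}$. Substituting $z=qt$,
$$|I_1|\le C\int_0^\infty\min\{s^2z^2,1\}\,\frac{dz}{z^2}=2Cs.$$
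This proves the first fact.

For the second, let $\phi(\alpha,\beta)=p\cos\alpha+q\cos\beta$. Its critical values are $\pm p\pm q$, and the level set $\Gamma=\{\phi=1\}$ is non-empty when $p+q>1$. If $p-q\ne1$, then $1$ is a regular value. So $P$ is smooth near $(p,q)$, and
$$D_s\to p\,\partial_pP+q\,\partial_qP=\frac1{4\pi^2}\int_\Gamma\frac{d(\text{length})}{\|\operatorname{grad}\phi\|}>0.$$

If $p-q=1$, then $q>0$ and $\Gamma$ passes through the non-degenerate saddle $(0,\pi)$, so this integral diverges. The corresponding integral over any compact regular arc of $\Gamma$ is a lower bound for $\liminf I_2/s$. Hence $I_2/s\to\infty$, while $I_1/s$ stays bounded. ∎

**Corollary 3.1.** *Fix $\epsilon\in(0,1/2)$.*

*(a) Every convex body in $\mathbb R^v$ is realizable at level $\epsilon$ if and only if $v\le3$.*

*(b) The spectral-norm ball of real $m_1\times m_2$ matrices is realizable at level $\epsilon$ if and only if $\min\{m_1,m_2\}=1$.*

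**Proof.** The body $K_4\times[-1,1]^{v-4}$ projects onto $K_4$. So does the spectral-norm ball when $m_1,m_2\ge2$, by extraction of a $2\times2$ submatrix. Neither is realizable, by (F1) and Theorem 3.1. The remaining cases are Theorem 2.1 and the Euclidean ball, which a Gaussian vector realizes. ∎

## 4 Polytopes and Smooth Sets

The obstruction in Section 3 comes from the curved crease $\|y'\|=\|y''\|$ of the support function. We now show that neither polyhedral nor smooth positively curved sets have such an obstruction.

**Theorem 4.1.** *Let $v\ge2$ and $\epsilon\in(0,1/2)$. A convex body $K\subset\mathbb R^v$ is realizable at level $\epsilon$ in each of the following cases:*

*(a) $K$ is a polytope;*

*(b) $h$ is $C^\infty$ away from the origin, and its Hessian $H(y)$ is positive definite on $y^\perp$ for all $y\ne0$.*

**Proof.** Assume that $0$ is interior to $K$. For a finite signed measure $\mu$ and a unit vector $y$, put $T\mu(y)=\mu\{\omega:y^T\omega>h(y)\}$. Let $\gamma_R$ be the radial Cauchy distribution of scale $R$. Then
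$$T\gamma_R=\tfrac12-\tfrac1\pi\arctan(h/R),$$
and the density of $\gamma_1$ is at least $c(1+\|\omega\|)^{-v-1}$.

(a) Give weight $2\epsilon$ to $\gamma_R$ and weight $(1-2\epsilon)/N$ to each of the $N$ vertices. For $t\ge h(y)$, the tail probability is at most $2\epsilon\,T\gamma_R\le\epsilon$. For $t<h(y)$, it is at least $2\epsilon\,T\gamma_R+(1-2\epsilon)/N$, which exceeds $\epsilon$ for large $R$.

(b) We combine an exact signed solution of $T\mu=g$ with an approximate positive one.

*Signed solutions.* For smooth $g$, there is a signed density $\psi$ with
$$T\psi=g,\qquad|\psi(\omega)|\le C\|g\|_{C^{v+1}}(1+\|\omega\|)^{-v-1}.\tag{4.1}$$
To see this, choose $\zeta\in C_c^\infty(0,\infty)$ that equals $1$ on the range of $h$ over unit vectors and has vanishing moments of orders $0,\dots,v$. Put
$$p(y,t)=-g(y)\zeta'(t)-g(-y)\zeta'(-t),\qquad\hat\psi(ry)=\int e^{irt}p(y,t)\,dt.$$
Since $p(-y,-t)=p(y,t)$, this defines a function on $\mathbb R^v$. It vanishes to order $v+2$ at the origin and decays rapidly. So its derivatives up to order $v+1$ have integrals at most $C\|g\|_{C^{v+1}}$, which gives the bound in (4.1). The marginal of $\psi$ in direction $y$ is $p(y,\cdot)$, so $T\psi=g$.

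*Positive approximations.* For smooth $g>0$, there are finite positive measures $\mu_\tau$ with $T\mu_\tau\to g$ in $C^{v+1}$. To construct them, let $s$ have a smooth probability density supported in $[1,2]$, with tail function $\chi$. Give the unit vector $\theta$ the measure $\tau^{1-v}b(\theta)\,d\theta$, with $b$ smooth and positive. Let $\mu_\tau$ be the image of the product measure under $\operatorname{grad}h(\theta)+\tau^2s\theta$. Then
$$T\mu_\tau(y)=\tau^{1-v}\int_{y^T\theta>0}\chi\Big(\frac{h(y)-y^T\operatorname{grad}h(\theta)}{\tau^2\,y^T\theta}\Big)b(\theta)\,d\theta.$$

Substitute $\theta=(y+\tau z)/\|y+\tau z\|$, with $z\in y^\perp$. The numerator inside $\chi$ is at least $c\|y-\theta\|^2$, so for small $\tau$ only bounded $z$ contribute. That numerator equals
$$\tau^2\int_0^1t\,z^TH(y+t\tau z)z\,dt.$$
The new integrand is therefore smooth in $(y,z,\tau)$ up to $\tau=0$. Hence $T\mu_\tau$ converges, with all derivatives, to $b(y)\int_{y^\perp}\chi(z^TH(y)z/2)\,dz$. Choose $b$ so that this equals $g$.

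*Conclusion.* The functions $g_R=R(\frac12-T\gamma_R)$ converge smoothly to $h/\pi$. Fix $\beta>0$ with $h/\pi-\beta T\gamma_1>0$, and approximate this function by $T\mu_\tau$. For a fixed small $\tau$ and all large $R$, (4.1) provides $\psi_R$ with
$$g_R=T(\beta\gamma_1+\mu_\tau+\psi_R),\qquad|\psi_R|\le\beta\gamma_1.$$
The measure $\mu=\gamma_R+R^{-1}(\beta\gamma_1+\mu_\tau+\psi_R)$ dominates $\gamma_R$, so it is positive and its tails are strictly decreasing. It satisfies $T\mu=1/2$ and has mass $1+O(1/R)$. After normalization, it realizes $K$ at a level that tends to $1/2$ as $R\to\infty$. Now apply (F2). ∎

**Remark 4.1.** Both classes in Theorem 4.1 are dense among convex bodies. Theorem 3.1 therefore rules out exact equivalence, but not approximate equivalence.

## 5 Applications

### 5.1 Portfolio optimization

Let the returns follow a factor model $r=\hat r+B\omega$. A stress test evaluates a portfolio $p$ by its worst wealth $\min_{\omega\in K}r^Tp$ over a convex body of scenarios. Fix $\epsilon\in(0,1/2)$.

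With at most three factors, Theorem 2.1 gives a single factor distribution under which this worst wealth is the $\epsilon$-quantile of wealth for every portfolio. The number of assets plays no role. With four factors this can fail. If $K=K_4$, $B$ has rank four and short sales are allowed, Theorem 3.1 shows that no such distribution exists.

### 5.2 Predictive control with actuator uncertainty

Consider a system with two inputs and a constant gain error $\Omega\in\mathbb R^{2\times2}$,
$$x(k+1)=Ax(k)+B(I+\Omega)u(k).$$
The output $c^Tx(N)$ depends on $\Omega$ through $\operatorname{trace}(Y^T\Omega)$, where
$$Y=\sum_{k=0}^{N-1}B^T(A^T)^{N-1-k}c\,u(k)^T.$$
Suppose that the vectors $B^T(A^T)^jc$, $0\le j<N$, span $\mathbb R^2$. Then $Y$ ranges over all $2\times2$ matrices as the inputs vary. By Theorem 3.1, no distribution of $\Omega$ makes a chance constraint on this output equivalent to robustness over a spectral-norm ball, for all inputs and all output bounds.

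## 6 Conclusions

The equivalence between robust and probabilistic linear constraints extends from ellipsoids to all convex bodies exactly when the perturbation has dimension at most three (Corollary 3.1). In higher dimensions it holds for polytopes and for smooth positively curved bodies, and fails for spectral-norm balls of matrices with at least two rows and two columns. Our positive results assert existence only: the distributions need not be log-concave or have finite variance. We do not have a characterization of all realizable bodies for $v\ge4$.
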